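\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Lbar}{\overline{L}_n}
\newcommand{\Mbar}{\overline{M}_2}

\title{Can an optimizer certify your Laplace approximation?\\
Dimension-free error bounds from randomly tilted MAP problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

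\begin{document}
\maketitle

\begin{abstract}
Finite-sample error bounds for the Laplace approximation usually involve a supremum of third derivatives over a region where the posterior is strongly log-concave. Such constants are hard to compute and need not exist. We bound the error by optimization instead. Draw a point from the approximating Gaussian. Add to the log posterior the linear function that would make this point the mode if the approximation were exact, and record how far the point falls short of the global maximum. Let $\rho$ be the mean of this regret, smoothly capped at $2$. For every posterior with a Lebesgue density, every nondegenerate Gaussian and every dimension, we prove that $\KL(\text{posterior}\,\|\,\text{Gaussian})\le8\rho$ whenever $\rho\le0.01$. As $\rho\to0$, the factor $8$ improves to the optimal $1+o(1)$. The bound (1) needs no smoothness, log-concavity or correct specification, (2) controls the total variation and 2-Wasserstein distances, means and covariances, and (3) becomes a confidence bound after $N$ tilted problems, with a dimension-free term of order $1/N$ that no method based on such problems can avoid. Heavy tails are handled by truncation, at the cost of an explicit extra term. The price of this generality is that the tilted maxima must be bounded from above globally. That task is hard in general. It is a convex program for log-concave posteriors, and a one-parameter family of convex programs for logistic regression with a multivariate Student's t prior and non-separable data.
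\end{abstract}

\section{Introduction}

\subsection{Motivation}

A Laplace approximation costs one optimization and one Hessian. Finding out whether it is accurate costs much more. \citet{KGB}, henceforth KGB, set out what a useful guarantee should do. It should be computable from the observed data, hold at the actual sample size, allow for misspecified models and non-log-concave posteriors, and control means and variances. They also proved bounds of this kind.

To evaluate those bounds, one must control the norm of the third derivative of the log posterior uniformly over a ball. The result must be small enough to make the posterior strongly log-concave there. Computing the norm of even one third-order tensor is NP-hard in general \citep{HL}, and the experiments of KGB stop at dimension nine. For a nonsmooth likelihood or prior, the required constants may not exist.

Any guarantee has to rule out posterior mass in places where nobody has looked. Evaluating the density at draws from the Gaussian cannot do this. Optimization can, because an upper bound on a maximum is a statement about the whole parameter space. We ask whether the kind of optimization that produced the approximation can also certify it, when repeated a number of times that does not grow with the dimension.

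\subsection{Our contribution}

Choose coordinates in which the approximation is the standard Gaussian $\gamma$ on $\R^d$ and the posterior is $\nu(dx)\propto e^{\ell(x)}dx$. If $\nu=\gamma$, then each $x$ maximizes the tilted objective $z\mapsto\ell(z)+\langle x,z\rangle$. In general, $x$ misses the maximum by the \emph{regret}
\[
\Delta(x):=\sup_{z}\{\ell(z)+\langle x,z\rangle\}-\{\ell(x)+\langle x,x\rangle\}\in[0,\infty].
\]
Computing $\Delta(x)$ is a maximum a posteriori (MAP) problem under an exponentially tilted prior. No normalizing constant is involved. Let $X\sim\gamma$ and $\rho:=2\,\E[1-e^{-\Delta(X)/2}]$. Our main result, Theorem~\ref{thm:main}, gives a universal function $\Psi$ such that, for every $d$ and every $\nu$ with a density,
\[
\KL(\nu\|\gamma)\le\Psi(\rho),\qquad
\Psi(\rho)\le8\rho\ \text{ for }\rho\le0.01,\qquad
\Psi(\rho)\sim\rho\ \text{ as }\rho\to0.
\]
The left side is an integral of an unbounded function against the posterior. The quantity $\rho$ is an integral of a \emph{bounded} function against the \emph{Gaussian}, so it can be estimated with a finite-sample guarantee. For independent $X_1,\dots,X_N\sim\gamma$, with probability at least $1-\alpha$,
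\[
\KL(\nu\|\gamma)\le\Psi\left(\frac1N\sum_{i=1}^N\min\{\Delta(X_i),4\}+\frac{3\log(1/\alpha)}{N}\right).
\]
The data are fixed throughout. The probability refers only to the user's Gaussian draws. We also prove the following.
\begin{itemize}
\item If $\rho\le0.01$, the regret controls the expectations of general unbounded test functions, subject to a growth condition (Theorem~\ref{thm:test}). KGB obtained a bound for general test functions in dimension one and asked for a multivariate version.
\item Five finite upper bounds on tilted maxima control, at level $95\%$, all the mass that truncated importance sampling misses. Further density evaluations then give two-sided intervals for the evidence and the total variation error (Theorem~\ref{thm:two}).
\item Under the local assumptions of KGB, and for the posterior truncated to their ball, our total variation bound is to first order no larger than their leading term, up to a Gaussian tail (Proposition~\ref{prop:KGB}). It can be smaller by a factor of order $\sqrt d$ (Section~\ref{sec:poisson}).
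\item The term of order $1/N$ cannot be avoided, and density evaluations alone certify nothing (Proposition~\ref{prop:lower}).
\end{itemize}

There are two limitations. The user needs valid upper bounds on the tilted maxima, and a local optimizer applied to a nonconcave objective does not supply them. Also, our bounds can be uninformative for a good approximation. A tall spike of negligible mass, for example, inflates the regret.

\subsection{Related work}\label{sec:related}

\begin{table}[t]
\centering
\caption{Brief comparison of finite-sample guarantees. KS25 is \citet{KS}, H+18 is \citet[Proposition 6.1]{H18} and H+20 is \citet{H20}.}
\label{tab:related}
\begin{tabular}{lccccc}
\toprule
& Present work & KGB & KS25 & H+18 & H+20\\
\midrule
No derivative bounds & \checkmark & -- & -- & -- & \checkmark\\
No local or global log-concavity & \checkmark & -- & -- & -- & \checkmark\\
Controls means and variances & \checkmark & \checkmark & -- & \checkmark & \checkmark\\
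No uncontrolled Monte Carlo error & \checkmark & \checkmark & \checkmark & \checkmark & --\\
Evaluated without random draws & -- & \checkmark & \checkmark & \checkmark & --\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:related} summarizes the closest guarantees. \citet{H18}, \citet{De} and \citet{Sp} study the Laplace approximation under log-concavity. KGB localize the argument and obtain a total variation bound of order $d/\sqrt n$, where $n$ is the sample size. \citet{Ka} identifies the leading error term and shows that this order cannot be improved in general. \citet{KS} unify and sharpen these bounds, and note that the tensor norms in them remain difficult to compute. \citet{KK} give expansions of arbitrary order for $d\ll n$ under bounds on higher derivatives. We do not improve the worst-case rate for smooth models. Our bounds remove the need to assume or compute any derivative bound.

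A second line of work uses simulation. \citet{H20} bound moment errors through a R\'enyi divergence that is estimated from importance weights, and \citet{Yao} inspect the tail of those weights. Without further assumptions, a sample gives no upper confidence bound for the mean of an unbounded variable \citep{BS}; see \citet{CD} for the consequences for importance sampling. \citet{Do} estimates a divergence averaged over data sets simulated from the model. That diagnostic does not address the observed data set.

Randomly perturbed optimization has long been used for sampling \citep{PY,Ba,MTM}. In discrete models it also gives bounds on partition functions \citep{HJ,Er}. The idea of bounding an integral by perturbed maxima comes from this literature.

The closest mathematical result is classical. The dual form of Talagrand's inequality \citep{Ta,BG}, which is related to the property $(\tau)$ of \citet{Ma}, can be written in our notation as
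\begin{equation}\label{eq:classical}
\KL(\gamma\|\nu)\le\E\Delta(X).
\end{equation}
See \citet{Ge} and \citet{CE} for related inequalities and remainder terms. Inequality \eqref{eq:classical} does not give a usable certificate. Its left side does not control posterior moments. Its right side is infinite whenever the posterior has a restricted support or an exponential tail, and it cannot be bounded from a sample. Theorem~\ref{thm:main} reverses the divergence and caps the regret, while keeping the sharp constant to first order. We have not found an inequality of that form in the literature. Its proof uses the hypercontractive inequality of \citet{BGL} and Gaussian isoperimetry. The use of isoperimetry to obtain integrability at a critical Gaussian exponent is itself well established; see, for example, \citet{CMP}.

\subsection{Structure of the paper}

Section~\ref{sec:setup} fixes the setup, and Section~\ref{sec:main} states the main bounds. Section~\ref{sec:discussion} discusses their size and cost, and Section~\ref{sec:techniques} outlines the argument. Section~\ref{sec:further} treats large regret and non-Gaussian approximations. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusions} concludes. The proofs are in the appendices.

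\section{Setup, assumptions and notation}\label{sec:setup}

\subsection{Setup}

We consider a generalized posterior on $\R^d$ with density $e^{L_n(\theta)}\pi_0(\theta)/z_n$. Here $L_n$ is a generalized log-likelihood and $\pi_0$ is the prior. Write $\Lbar:=L_n+\log\pi_0$.

The approximation is a Gaussian $\Nor(m,\Sigma)$ that may depend on the data in any way. The Laplace approximation takes $m$ to be the MAP $\bar\theta_n$ and $\Sigma=(n\bar J_n)^{-1}$, where $\bar J_n:=-\Lbar''(\bar\theta_n)/n$. Gaussians produced by variational inference or expectation propagation are covered as well.

We use the coordinates $x=\Sigma^{-1/2}(\theta-m)$. In them the approximation is $\gamma:=\Nor(0,I)$, and we denote the posterior by $\nu$. To accommodate heavy tails, we allow truncation to a set $K$ and write $\nu_K:=\nu(\cdot\mid K)$. On a first reading one may take $K=\R^d$. Define
\[
\ell(x):=\begin{cases}\Lbar(m+\Sigma^{1/2}x),&x\in K,\\-\infty,&x\notin K,\end{cases}
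\qquad
M(x):=\sup_{z\in\R^d}\{\ell(z)+\langle x,z\rangle\}.
\]
The \emph{log weight} $g$ and the \emph{optimized log weight} $u$ are
\begin{equation}\label{eq:gu}
g(x):=\ell(x)+\tfrac12\|x\|^2,\qquad
u(x):=M(x)-\tfrac12\|x\|^2=\sup_z\{g(z)-\tfrac12\|z-x\|^2\}.
\end{equation}
For a function $f$ on $\R^d$ we write $\E f:=\int f\,d\gamma$. Then $d\nu_K/d\gamma=e^g/Z$ with $Z:=\E e^g$. The \emph{regret} and the \emph{capped mean regret} are
\[
\Delta:=u-g\in[0,\infty],\qquad
\rho:=2\,\E\big[1-e^{-\Delta/2}\big]\le\E\min\{\Delta,2\}.
\]

We write $\KL(\mu\|\gamma)=\int\log(d\mu/d\gamma)\,d\mu$ and $\TV(\mu,\gamma)=\sup_A|\mu(A)-\gamma(A)|$. The Wasserstein distances for the Euclidean norm $\|\cdot\|$ are $W_1$ and $W_2$.

\subsection{Assumptions}

The first assumption is in force throughout. It only ensures that the objects above are defined.

\begin{assumption}\label{as:model}
The function $L_n:\R^d\to[-\infty,\infty)$ is Borel, $\pi_0:\R^d\to[0,\infty)$ is a Borel probability density, and $0<z_n<\infty$. The matrix $\Sigma$ is positive definite. The set $K$ is Borel and $\nu(K)>0$.
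\end{assumption}

\begin{remark}
Under Assumption~\ref{as:model}, $g<\infty$ and $u>-\infty$ everywhere, so $\Delta$ is well defined. The function $M$ is a supremum of affine functions, so $u$ is lower semicontinuous and $\Delta$ is Borel.
\end{remark}

The second assumption is needed only to evaluate the bounds.

\begin{assumption}\label{as:solver}
After fixing $m$, $\Sigma$ and $K$, the user draws independent $X_1,\dots,X_N\sim\gamma$ and obtains upper bounds $\hat u_i\ge u(X_i)$. The value $+\infty$ is allowed. We write $\hat\Delta_i:=\hat u_i-g(X_i)$.
\end{assumption}

\begin{remark}
The upper bounds may come from duality, from a convex relaxation or from branch and bound. A loose upper bound weakens the certificate but does not invalidate it.
\end{remark}

\subsection{Additional notation}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function on $\R$. Let $D_A(x)$ be the Euclidean distance from $x$ to a set $A$. For $r>0$ and $e^{-1/2}\le s<1$, put
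\[
p(s,r):=\frac{r(4-2s+r)}{4(1-s)^2}.
\]
We call $s$ \emph{admissible} for $r$ if $p(s,r)<1/2$, and in that case set $t(s,r):=\Phi^{-1}(1-p(s,r))>0$. Define $\Psi(0):=0$ and
\begin{equation}\label{eq:Psi}
\Psi(r):=\inf_{s\text{ admissible}}
\left\{\frac rs+\frac{r^2}{2s^2}+\frac{\varphi(t(s,r))}{s^2\,t(s,r)^3}\right\},
\qquad \inf\emptyset:=\infty.
\end{equation}
The function $\Psi$ does not depend on the model, the data or the dimension.

\section{Main results}\label{sec:main}

The proofs for this section are in Appendices~\ref{app:intro} and~\ref{app:main}.

\subsection{Control over the Kullback--Leibler divergence}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:model}, in every dimension,
\[
\KL(\nu_K\|\gamma)\le\Psi(\rho).
\]
The function $\Psi$ is nondecreasing, $\Psi(r)\le8r$ for $r\le0.01$, and $\Psi(r)/r\to1$ as $r\downarrow0$.
\end{theorem}

\begin{remark}
The limiting constant $1$ is optimal. If $K=\R^d$ and $\nu=\Nor(a,I)$, then $\Delta\equiv\|a\|^2/2=\KL(\nu\|\gamma)$, so $\KL(\nu\|\gamma)\ge\rho$.

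Some restriction on the size of $\rho$ is also necessary. Let $d=1$ and $t>0$. Take $\ell(x)=-x^2/2$ for $x\le t$, continued by its tangent line for $x>t$. Then $\Delta=0$ on $(-\infty,t]$ and $\Delta=\infty$ elsewhere, so $\rho<1$. As $t\downarrow0$, the posterior mean tends to infinity, and hence so does $\KL(\nu\|\gamma)$.
\end{remark}

\subsection{Control over general test functions}

\begin{theorem}\label{thm:test}
Suppose that Assumption~\ref{as:model} holds and $\rho\le0.01$. Let $C$ be a Borel set with $\gamma(C)\ge0.9$. Let $G:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Gamma^2:=\int_0^\infty G(r)^2e^{-r}dr<\infty$. Then every Borel function $h$ with $|h|\le G(D_C)$ satisfies
\[
\left|\int h\,d\nu_K-\int h\,d\gamma\right|\le3\,\Gamma\sqrt{\Psi(\rho)}.
\]
\end{theorem}

For example, if $h(x)=\langle e,x\rangle^k$ for a unit vector $e$, take $C=\{|\langle e,x\rangle|\le2\}$ and $G(r)=(2+r)^k$. The constant $\Gamma$ then depends only on $k$.

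\subsection{Control from finitely many tilted problems}

Fix $\alpha\in(0,1)$ and define
\[
\hat\rho:=\frac1N\left(\sum_{i=1}^N\min\{\hat\Delta_i,4\}+3\log\frac1\alpha\right),
\qquad \hat\varepsilon:=\Psi(\hat\rho).
\]
If $K=\R^d$, put $\omega:=0$. Otherwise, let $\lambda_K$ be an upper bound for $L_n(m+\Sigma^{1/2}x)$ over $x\notin K$, and put
\[
\omega:=\frac{e^{\lambda_K}}{\alpha\hat z},\qquad
\hat z:=\frac{\det(2\pi\Sigma)^{1/2}}{N}\sum_{i=1}^Ne^{g(X_i)},
\]
with $\omega:=\infty$ if $\hat z=0$. Let $V_j:=\int\|\Sigma^{-1/2}(\theta-m)\|^j\pi_0(\theta)\,d\theta$ for $j=1,2$. We use the convention $0\cdot\infty=0$.

\begin{theorem}\label{thm:cert}
Suppose that Assumptions~\ref{as:model} and~\ref{as:solver} hold. With probability at least $1-\alpha$,
\begin{equation}\label{eq:certKL}
\rho\le\hat\rho\qquad\text{and}\qquad\KL(\nu_K\|\gamma)\le\hat\varepsilon.
\end{equation}
With probability at least $1-2\alpha$, or $1-\alpha$ if $K=\R^d$, the full posterior satisfies
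\begin{align*}
\TV(\nu,\gamma)&\le\sqrt{\hat\varepsilon/2}+\omega,\\
W_1(\nu,\gamma)&\le\sqrt{2\hat\varepsilon}+\omega\,(V_1+\sqrt d),\\
W_2(\nu,\gamma)^2&\le2\hat\varepsilon+\omega\,(V_2+d).
\end{align*}
\end{theorem}

\begin{remark}\label{rem:K}
No separation constant has to be computed. Choose a level $\lambda_K$ first and let
\[
K:=\{x:L_n(m+\Sigma^{1/2}x)\ge\lambda_K\}.
\]
The required bound outside $K$ then holds by definition. A natural level is $\lambda_K=\log(\eta z_{\rm Lap})$, where $z_{\rm Lap}:=\det(2\pi\Sigma)^{1/2}e^{\Lbar(m)}$ is Laplace's estimate of the evidence and $\eta$ is small. This gives $\omega=\eta z_{\rm Lap}/(\alpha\hat z)$. When $K\ne\R^d$, the Wasserstein bounds need the corresponding prior moment to be finite, as they do in KGB.
\end{remark}

\subsection{Two-sided control}

The next result bounds the bias of truncated importance sampling \citep{Io}. It does not require the regret to be small.

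\begin{theorem}\label{thm:two}
Suppose that Assumptions~\ref{as:model} and~\ref{as:solver} hold, and let $b:=\max_{i\le N}\hat u_i$. With probability at least $1-\alpha$, either $b=\infty$ or the following holds. For every Borel set $C$ with $\alpha^{1/N}-\gamma(C^c)>1/2$, every nondecreasing $G:[0,\infty)\to[0,\infty)$, every Borel $h$ with $|h|\le G(D_C)$ and every $\tau\ge0$,
\[
\E\Big[|h|\,\big(e^g-e^{b+\tau^2/2}\big)_+\Big]
\le e^b\varphi(t)\int_\tau^\infty G(r)e^{-tr}dr,
\qquad t:=\Phi^{-1}\big(\alpha^{1/N}-\gamma(C^c)\big).
\]
\end{theorem}

\begin{remark}
Take $h\equiv1$ and $C=\R^d$. The condition becomes $N>\log_2(1/\alpha)$, so $N=5$ suffices at $\alpha=0.05$. With $Z_\tau:=\E\min\{e^g,e^{b+\tau^2/2}\}$ we obtain
\[
Z_\tau\le Z\le Z_\tau+e^{b-t\tau}\varphi(t)/t.
\]
Moreover, $\TV(\nu_K,\gamma)=\E(1-e^g/Z)_+$, and the right side is nondecreasing and 1-Lipschitz as a function of $\log Z$. Both integrands have known bounds, so Hoeffding's inequality applies to fresh Gaussian draws. If $b<\infty$, this gives confidence intervals of any prescribed width for $Z$ and $\TV(\nu_K,\gamma)$, with no further optimization. The number of density evaluations needed can be very large when $t$ is small or $b-\log Z$ is large.
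\end{remark}

\section{Discussion of the bounds}\label{sec:discussion}

The two propositions in this section are proved in Appendix~\ref{app:rest}.

\subsection{Dependence on the sample size and the dimension}\label{sec:dimension}

The sample size and the dimension enter Theorem~\ref{thm:main} only through $\rho$. To see how large $\rho$ is in regular models, we impose the local conditions of KGB (their Assumptions 3 and 5). These conditions play no part in the validity of our certificate.

\begin{proposition}\label{prop:KGB}
Let $\Nor(m,\Sigma)$ be the Laplace approximation. Suppose that $\Lbar$ is three times differentiable on $B:=\{\|\theta-\bar\theta_n\|\le\bar\delta\}$, that the operator norm of $\Lbar'''$ is at most $n\Mbar$ there, and that $a:=\lambda_{\min}(\bar J_n)-\bar\delta\,\Mbar>0$. Put
\[
\beta:=\frac{3\,\Mbar^2\,(\Tr\bar J_n^{-1})^2}{8an}.
\]
\begin{enumerate}
\item[(a)] If $m+\Sigma^{1/2}K\subseteq B$, then $\E[\Delta\ind_K]\le\beta$. Hence $\rho\le\beta+2\gamma(K^c)$.
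\item[(b)] If $\Lbar$ is concave, $K=\R^d$ and $\bar\delta\,\Mbar<4a$, then $\rho\le\beta+2\,\PP(\|Y\|>\bar\delta\sqrt n/2)$, where $Y\sim\Nor(0,\bar J_n^{-1})$.
\end{enumerate}
\end{proposition}

When $K$ corresponds to the ball $B$, the term $\gamma(K^c)$ is the Gaussian tail probability that also appears in KGB. Moreover,
\[
\sqrt{\beta/2}=\frac{\sqrt3\,\Mbar\,\Tr\bar J_n^{-1}}{4\sqrt{an}}.
\]
This is the leading term of their total variation bound, apart from a factor larger than one that accounts for truncation. Since $\Psi(r)\sim r$, removing their assumptions costs nothing in the leading constant.

If $\Mbar$, $1/a$ and $1/\bar\delta$ stay bounded and $d^2/n\to0$, then $\rho=O(d^2/n)$ for this $K$. The errors of $\nu_K$ in total variation and in $W_2$ are then $O(d/\sqrt n)$.

\subsection{Dependence on the number of tilted problems}

With exact optimization, $\hat\rho$ has mean $\E\min\{\Delta,4\}+3\log(1/\alpha)/N$. The second term is present even when the approximation is exact. We now show that a term of this order is necessary.

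Take $m=0$, $\Sigma=I$ and $K=\R^d$. A \emph{query} at $x$ returns $\ell(x)$, $M(x)$ and the set of maximizers defining $M(x)$. Consider a randomized procedure that makes at most $N$ adaptively chosen queries and outputs $\tilde\varepsilon\in[0,\infty]$. Call it \emph{valid} if $\PP(\KL(\nu\|\gamma)\le\tilde\varepsilon)\ge1-\alpha$ for every posterior satisfying Assumption~\ref{as:model}.

\begin{proposition}\label{prop:lower}
Run a valid procedure, in any dimension, with $L_n\equiv0$ and a standard Gaussian prior, so that $\nu=\gamma$.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$, we have $\PP(\tilde\varepsilon<\varepsilon)\le\alpha e^{N\varepsilon}$.
\item[(b)] If the procedure uses only the values $\ell(x)$, then $\PP(\tilde\varepsilon<\infty)\le\alpha$.
\end{enumerate}
\end{proposition}

Thus certifying $\KL(\nu\|\gamma)<\varepsilon$ with probability $1/2$ takes at least $\log(1/(2\alpha))/\varepsilon$ queries. On the same input, Theorem~\ref{thm:cert} uses $(3+o(1))\log(1/\alpha)/\varepsilon$ queries as $\varepsilon\to0$.

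\subsection{Computability}

The $N$ tilted problems can be solved in parallel, and $X_i$ is a natural starting point for the $i$th. An average optimization error of $\eta$ raises $\hat\rho$ by at most $\eta$. A problem that the solver abandons raises $\hat\rho$ by at most $4/N$.

Because the tilt is linear, it preserves concavity. For a log-concave posterior and convex $K$, each tilted problem is a convex program. This includes nonsmooth models, such as quantile regression with a Laplace prior. For any decomposition $\ell=-\sum_jf_j$, convex or not, and any vectors $y_j$ with $\sum_jy_j=x$, the convex conjugates give the valid bound $M(x)\le\sum_jf_j^*(y_j)$.

We make no claim of efficiency for general nonconcave $\ell$. Proposition~\ref{prop:lower}(b) shows that some global information is indispensable.

\subsection{Our bounds control means and covariances}

Let $\mu_n$ and $C_n$ be the posterior mean and covariance of $\theta$, and let $W:=W_2(\nu,\gamma)$. Put $S:=(\Sigma^{-1/2}C_n\Sigma^{-1/2})^{1/2}$. The inequality of \citet{Gel} gives
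\[
\|\Sigma^{-1/2}(\mu_n-m)\|^2+\|S-I\|_F^2\le W^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Since $S^2-I=2(S-I)+(S-I)^2$,
\[
\|\Sigma^{-1/2}(\mu_n-m)\|\le W,\qquad
\|\Sigma^{-1/2}C_n\Sigma^{-1/2}-I\|_F\le2W+W^2.
\]
In the regular setting of Section~\ref{sec:dimension}, and up to the tail terms, the covariance bound is of order $d/\sqrt n$ in Frobenius norm. The corresponding bound of KGB is of order $d^{3/2}/\sqrt n$ in operator norm.

\section{Our proof techniques}\label{sec:techniques}

KGB apply a log-Sobolev inequality for the truncated posterior. Their derivative bounds serve to establish that inequality. We use functional inequalities only for $\gamma$. The posterior enters through the pointwise relation
\begin{equation}\label{eq:pair}
g(z)\le u(x)+\tfrac12\|z-x\|^2\qquad\text{for all }x,z\in\R^d,
\end{equation}
which holds by \eqref{eq:gu}. Where KGB split the parameter space at a radius, we split the weights at a level $b$.

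Below the level, consider $w=\min\{e^{g-b},1\}$ and $v=\min\{e^{u-b},1\}$. From \eqref{eq:pair} we derive the entropy inequality
\[
\Ent(w)\le2\,\E\sqrt v\;\E(\sqrt v-\sqrt w).
\]
It plays the role of a log-Sobolev inequality, with a difference in place of the gradient. Since $v\le1$, its right side involves the regret only through $\rho$. It also shows that, for a suitable $b$, the set $A=\{u\le b\}$ has Gaussian measure $1-O(\rho)$.

Above the level, \eqref{eq:pair} gives $e^{g-b}\le e^{D_A^2/2}$. This growth exactly cancels the quadratic decay of the Gaussian density. A concentration inequality that loses any constant in the exponent is therefore of no use. Sharp isoperimetry keeps a linear term. If $\gamma(A)=\Phi(t)$, it reduces the problem to the identity
\[
e^{r^2/2}\varphi(t+r)=\varphi(t)e^{-tr},
\]
whose right side is integrable on $[0,\infty)$ exactly when $\gamma(A)>1/2$. The weights above the level then contribute only $o(\rho)$ to the divergence.

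\section{Further results}\label{sec:further}

The proofs for this section are in Appendix~\ref{app:rest}.

\subsection{Control when the regret is large}

Theorem~\ref{thm:main} is informative only for small $\rho$. A finite quantile of the regret still gives a dimension-free bound.

\begin{theorem}\label{thm:large}
Suppose that Assumption~\ref{as:model} holds and that $\gamma(\Delta>\Lambda)\le p$ for some $\Lambda\in[0,\infty)$ and $p\in(0,0.075]$. Let $t:=\Phi^{-1}(1-2p)$. Then
\[
\KL(\nu_K\|\gamma)\le\Lambda+\log\frac1p+\frac{(\Lambda+3)^2}{2t^2}.
\]
Under Assumption~\ref{as:solver}, with probability at least $1-\alpha$, we have $\gamma(\Delta>\Lambda)\le p$ for $\Lambda=\max_i\hat\Delta_i$ and $p=1-\alpha^{1/N}$.
\end{theorem}

At $\alpha=0.05$, the condition on $p$ holds for $N\ge39$.

\begin{remark}
The quadratic dependence on $\Lambda$ is necessary. Let $\nu=\frac12\Nor(0,1)+\frac12\Nor(a,1)$ with $a>0$, and take $g=\log(d\nu/d\gamma)$. Then
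\[
(ax-a^2/2)_+-\log2\le g(x)\le(ax-a^2/2)_+.
\]
It follows that $\Delta(x)\le\log2+(ax)_+$, so we may take $\Lambda=\log2+a\Phi^{-1}(1-p)$. It also follows that $\KL(\nu\|\gamma)\ge a^2/4-\log2$.
\end{remark}

\subsection{Control for non-Gaussian approximations}

If the approximation is the image of $\gamma$ under a diffeomorphism, as for a normalizing flow, our results apply to the pulled-back posterior. The Kullback--Leibler divergence and the total variation distance are unchanged by this operation. Strongly log-concave approximations can be treated directly.

\begin{proposition}\label{prop:general}
Let $q(dx)=e^{-V(x)}dx$ be a probability measure on $\R^d$, with $V$ smooth and $V''\succeq I$. Redefine $g:=\ell+V$ and $u(x):=\sup_z\{g(z)-\frac12\|z-x\|^2\}$, and replace $\gamma$ by $q$ throughout. Then Theorems~\ref{thm:main}, \ref{thm:test}, \ref{thm:two} and~\ref{thm:large} and statement \eqref{eq:certKL} remain true.
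\end{proposition}

In both extensions, the perturbation of the log posterior is in general no longer linear.

\section{Example applications}\label{sec:examples}

The examples are analytical. We report no numerical experiments.

\subsection{Our bounds can gain a factor $\sqrt d$: Poisson likelihood with gamma prior}\label{sec:poisson}

Suppose that the posterior of a Poisson rate is a gamma distribution with shape $k+1>1$. In Laplace coordinates, up to a constant,
\[
\ell(x)=k\log(1+x/\sqrt k)-\sqrt k\,x\qquad(x>-\sqrt k).
\]
Direct maximization gives $M(x)=-k\log(1-x/\sqrt k)-\sqrt k\,x$ for $x<\sqrt k$, and $M(x)=\infty$ otherwise. Therefore
\[
\Delta(x)=-k\log(1-x^2/k)-x^2\quad\text{if }x^2<k,\qquad\Delta(x)=\infty\quad\text{otherwise.}
\]
The classical bound \eqref{eq:classical} is infinite here. On the other hand, $k\Delta(x)\to x^4/2$ as $k\to\infty$, and $k\Delta(x)\le x^4$ when $x^2\le k/2$. The remaining $x$ have exponentially small probability. Dominated convergence gives $k\rho\to3/2$.

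Now take $d$ independent rates, each with this posterior. The regrets add, and $1-\prod_ja_j\le\sum_j(1-a_j)$ for $a_j\in[0,1]$. Hence $\rho\le(1+o(1))\,3d/(2k)$, uniformly in $d$. If $d/k\to0$, our bound $\sqrt{2\Psi(\rho)}$ on the standardized error of the mean is at most $(1+o(1))\sqrt{3d/k}$. The true error is exactly $\sqrt{d/k}$.

By comparison, $\ell'''(0)=2/\sqrt k$ forces $\beta\ge3d^2/(2k)$ in Proposition~\ref{prop:KGB}. The bound based on the operator norm thus needs $d^2\ll k$. The regret needs only $d\ll k$.

\subsection{Our bounds detect distant modes: a two-component mixture}

Let $\nu=\frac12\Nor(0,I)+\frac12\Nor(ae,I)$ for a unit vector $e$, and let $a\to\infty$. At any fixed point $g\to-\log2$, so the importance weights look constant. However, $u(x)\ge a\langle e,x\rangle-\log2$. The regret therefore diverges on the half-space $\langle e,x\rangle>0$. For large $a$, each tilted problem reveals the second mode with probability about $1/2$, whatever the dimension and the direction $e$.

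\subsection{Our bounds are computable beyond log-concavity: logistic regression with Student's t prior}

The main multivariate example of KGB has a concave $L_n$ and a prior
\[
\pi_0(\theta)\propto T(\theta)^{-c},\qquad T(\theta):=1+Q(\theta)/\nu_0,\qquad c:=(\nu_0+d)/2.
\]
Here $Q$ is a nonnegative convex quadratic function and $\nu_0$ is the number of degrees of freedom. The posterior is not log-concave in general.

Choose $K$ as in Remark~\ref{rem:K}. This set is convex. For logistic regression it is also bounded when the data are not separable, in the sense that no nonzero coefficient vector classifies every observation with nonnegative margin. Solving $2d$ convex programs gives a box containing $K$, and hence a number $\overline T$ with $T\le\overline T$ on $m+\Sigma^{1/2}K$.

Fix $\eta\in(0,1]$ and let $a_j:=e^{-j\eta}$ for $0\le j\le\lceil\eta^{-1}\log\overline T\rceil$. With $y_j:=\log(a_jT)$,
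\[
-\log T-(1+\log a_j-a_jT)=e^{y_j}-1-y_j\ge0.
\]
For each $T\in[1,\overline T]$, some $j$ has $|y_j|\le\eta/2$, and for that $j$ the difference is at most $\eta^2/4$. So replacing $-c\log T$ by $\max_jc(1+\log a_j-a_jT)$ lowers the tilted objective by at most $c\eta^2/4$. For each fixed $j$, the new objective is concave.

Maximizing over $K$ and over $j$, and adding $c\eta^2/4$, gives an upper bound on $M(x)$. Its error is at most $\varepsilon$ if we solve
\[
O\Big(1+\big(1+\sqrt{(\nu_0+d)/\varepsilon}\,\big)\log\overline T\Big)
\]
convex programs. Theorem~\ref{thm:cert} then gives a rigorous certificate that involves neither a search over a $d$-dimensional grid nor a tensor norm.

\section{Conclusions and future work}\label{sec:conclusions}

If draws from a Gaussian nearly solve their own tilted MAP problems, then that Gaussian is close to the posterior in relative entropy. This holds in every dimension and requires no regularity of the posterior. It reduces certification to upper bounds on perturbed versions of the problem that defines the Laplace approximation.

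Several questions remain. Our function $\Psi$ is sharp only to first order, and its ratio to $r$ converges slowly, so the optimal function would be of practical value. It would also be useful to know which multimodal models admit convex relaxations that stay tight under random tilts. Finally, the regret measures the joint posterior. Certifying one marginal sharply when the joint approximation is poor will require a different argument.

\appendix

\section{Introductory arguments}\label{app:intro}

For an integrable $f\ge0$, let $\Ent(f):=\E[f\log f]-\E f\log\E f$. Let $H(y):=y\log y-y+1\ge0$. Minimizing over $c$ shows that
\begin{equation}\label{eq:entvar}
\Ent(f)\le c\,\E H(f/c)\quad\text{for all }c>0,\qquad\text{with equality at }c=\E f.
\end{equation}
We use the following classical results.
\begin{itemize}
\item \emph{The Pr\'ekopa--Leindler inequality} \citep{Pr}. If nonnegative Borel functions satisfy $f_0(\frac13z+\frac23y)\ge f_1(z)^{1/3}f_2(y)^{2/3}$ for all $y,z\in\R^d$, then their Lebesgue integrals satisfy $\int f_0\ge(\int f_1)^{1/3}(\int f_2)^{2/3}$.
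\item \emph{Gaussian isoperimetry} \citep{ST,Bo}. If $A$ is Borel and $\gamma(A)\ge\Phi(t)$, then $\gamma(D_A\le r)\ge\Phi(t+r)$ for all $r\ge0$.
\item \emph{Comparisons with relative entropy.} For every probability measure $\mu=f\gamma$, we have $2\,\TV(\mu,\gamma)^2\le\KL(\mu\|\gamma)$ (Pinsker's inequality), $\E(\sqrt f-1)^2\le\KL(\mu\|\gamma)$, and $W_2(\mu,\gamma)^2\le2\,\KL(\mu\|\gamma)$ \citep{Ta}.
\end{itemize}

\begin{lemma}\label{lem:ent}
Let $w:\R^d\to[0,1]$ and $v:\R^d\to(0,1]$ be Borel functions with $w(z)\le v(x)e^{\|z-x\|^2/2}$ for all $x,z$. Then
\[
\Ent(w)\le2\,\E\sqrt v\;\E(\sqrt v-\sqrt w).
\]
\end{lemma}

\begin{proof}
We first show that $\E w^{3/2}\le(\E\sqrt v)^3$. This is a case of the inequality of \citet{BGL}, and we include the short proof. Let $\varphi_d$ be the density of $\gamma$. For $x=\frac13z+\frac23y$,
\begin{equation}\label{eq:convex}
\varphi_d(x)\ge\varphi_d(z)^{1/3}\varphi_d(y)^{2/3}e^{\|z-y\|^2/9},
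\end{equation}
in fact with equality. Since $\|z-x\|^2/4=\|z-y\|^2/9$, the hypothesis gives
\[
\sqrt{v(x)}\,\varphi_d(x)\ge\big(w(z)^{3/2}\varphi_d(z)\big)^{1/3}\varphi_d(y)^{2/3}.
\]
The Pr\'ekopa--Leindler inequality proves the claim.

Next, for all $y\ge0$,
\[
H(y)\le\tfrac23y^{3/2}-2y^{1/2}+\tfrac43.
\]
Indeed, both sides vanish at $y=1$. The derivative of the right side minus the left is $2\sinh(\frac12\log y)-\log y$, which has the sign of $y-1$. Now apply \eqref{eq:entvar} with $c=(\E\sqrt v)^2$:
\[
\Ent(w)\le c\left(\frac23\,\frac{\E w^{3/2}}{c^{3/2}}-2\,\frac{\E\sqrt w}{\sqrt c}+\frac43\right)
\le2\sqrt c\,\big(\sqrt c-\E\sqrt w\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tail}
Let $A$ be Borel with $\gamma(A)\ge\Phi(t)$, where $t>0$. For every nondecreasing $G:[0,\infty)\to[0,\infty)$ and every $\tau\ge0$,
\[
\E\big[G(D_A)\,e^{D_A^2/2}\,\ind\{D_A>\tau\}\big]\le\varphi(t)\int_\tau^\infty G(r)e^{-tr}dr.
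\]
If moreover $u\le b$ on $A$, then $g\le b+D_A^2/2$ on $\R^d$.
\end{lemma}

\begin{proof}
By isoperimetry, $D_A$ under $\gamma$ is stochastically dominated by $(\xi-t)_+$, where $\xi\sim\Nor(0,1)$. The function $r\mapsto G(r)e^{r^2/2}\ind\{r>\tau\}$ is nondecreasing. So the left side is at most $\int_\tau^\infty G(r)e^{r^2/2}\varphi(t+r)\,dr$, which equals the right side. For the last claim, take the infimum over $x\in A$ in \eqref{eq:pair}.
\end{proof}

\begin{lemma}\label{lem:level}
Let $r>0$ satisfy $r\ge\rho$, and let $s$ be admissible for $r$. There is $b\in\R$ such that $w:=\min\{e^{g-b},1\}$ satisfies
\[
\E w=s^2,\qquad\Ent(w)\le r(s+r/2),\qquad\gamma(u>b)\le p(s,r).
\]
\end{lemma}

\begin{proof}
The function $b\mapsto\E\min\{e^{g-b},1\}$ is continuous. It tends to $0$ as $b\to\infty$ and to $\gamma(g>-\infty)$ as $b\to-\infty$. Since $\Delta=\infty$ on $\{g=-\infty\}$, the latter limit is at least $1-r/2$. Admissibility gives $r<(1-s)^2\le1-s^2$. Hence some $b$ has $\E w=s^2$.

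Let $v:=\min\{e^{u-b},1\}$. By \eqref{eq:pair}, the pair $(w,v)$ satisfies the hypothesis of Lemma~\ref{lem:ent}. Also $ve^{-\Delta}\le w\le v\le1$, so $0\le\sqrt v-\sqrt w\le1-e^{-\Delta/2}$. Together with Jensen's inequality, this gives
\[
\E(\sqrt v-\sqrt w)\le r/2,\qquad\E\sqrt v\le\E\sqrt w+r/2\le s+r/2.
\]
Lemma~\ref{lem:ent} now yields the entropy bound.

For the last claim, note that $H(y)\ge2(\sqrt y-1)_+^2$. This is trivial for $y\le1$. For $y\ge1$ it follows by comparing derivatives, since $\log y\ge2(1-y^{-1/2})$. The convex function $y\mapsto2(y-s)_+^2$ lies above its tangent at $y=1$, so
\[
s^2H(w/s^2)\ge2(\sqrt w-s)_+^2\ge2(1-s)^2-4(1-s)(1-\sqrt w).
\]
On $\{u>b\}$ we have $v=1$. Therefore, everywhere,
\[
2(1-s)^2\,\ind\{u>b\}\le s^2H(w/s^2)+4(1-s)(\sqrt v-\sqrt w).
\]
Take expectations and use the equality case of \eqref{eq:entvar}. We get
\[
2(1-s)^2\gamma(u>b)\le r(s+r/2)+2(1-s)r,
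\]
which is the claim.
\end{proof}

The last lemma is the tolerance bound of \citet{Wi}.

\begin{lemma}\label{lem:max}
Let $f:\R^d\to(-\infty,\infty]$ be Borel, and let $X_1,\dots,X_N\sim\gamma$ be independent. With probability at least $1-\alpha$, we have $\gamma(f>\max_if(X_i))\le1-\alpha^{1/N}$.
\end{lemma}

\begin{proof}
Let $p:=1-\alpha^{1/N}$ and $c:=\inf\{y\in\R:\gamma(f>y)\le p\}\in(-\infty,\infty]$. Then $\gamma(f>c)\le p\le\gamma(f\ge c)$. The conclusion can fail only if $f(X_i)<c$ for every $i$. This has probability at most $(1-p)^N=\alpha$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:test}, \ref{thm:cert} and \ref{thm:two}}\label{app:main}

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Controlling the divergence}

Fix $r>0$ with $r\ge\rho$ and an admissible $s$, and write $t=t(s,r)$. Take $b$ and $w$ from Lemma~\ref{lem:level}. Let $A:=\{u\le b\}$ and $f:=e^{g-b}$. Then $\gamma(A)\ge\Phi(t)$ and $w=\min\{f,1\}$. By Lemma~\ref{lem:tail}, $f\le e^{D_A^2/2}$.

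On $\{f>1\}$ we have $w=1$, and
\[
s^2H(f/s^2)-s^2H(1/s^2)=f\log f+(f-1)(\log s^{-2}-1)\le f\log f,
\]
because $s^2\ge1/e$. Elsewhere $f=w$. By \eqref{eq:entvar} and Lemma~\ref{lem:tail},
\begin{align*}
\Ent(f)&\le s^2\,\E H(w/s^2)+\E\big[f\log f\;\ind\{f>1\}\big]\\
&\le\Ent(w)+\E\big[\tfrac12D_A^2\,e^{D_A^2/2}\,\ind\{D_A>0\}\big]
\le r(s+r/2)+\frac{\varphi(t)}{t^3}.
\end{align*}
Since $\KL(\nu_K\|\gamma)=\Ent(f)/\E f$ and $\E f\ge s^2$, taking the infimum over $s$ gives $\KL(\nu_K\|\gamma)\le\Psi(r)$. If $\rho>0$, take $r=\rho$. If $\rho=0$, let $r\downarrow0$ and use the bound $\Psi(r)\le8r$ proved below.

\subsubsection{Properties of $\Psi$}

The function $p(s,r)$ increases with $r$, and $\varphi(t)/t^3$ decreases with $t>0$. Hence $\Psi$ is nondecreasing. The Mills ratio bound $1-\Phi(t)\ge t\varphi(t)/(1+t^2)$ gives
\begin{equation}\label{eq:mills}
\frac{\varphi(t)}{t^3}\le p(s,r)\,\frac{1+t^2}{t^4},\qquad t=t(s,r).
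\end{equation}

Fix $s$ and let $r\downarrow0$. Then $p(s,r)=O(r)$ and $t\to\infty$, so $\limsup\Psi(r)/r\le1/s$. Let $s\uparrow1$. Since $\Psi(r)\ge r$ by \eqref{eq:Psi}, we get $\Psi(r)/r\to1$.

Finally, let $r\le0.01$ and $s=e^{-1/2}$. Then
\begin{equation}\label{eq:numbers}
p(s,r)\le4.52\,r\le0.0452<1-\Phi(1.69).
\end{equation}
So $s$ is admissible, $t>1.69$ and $(1+t^2)/t^4<0.473$. By \eqref{eq:mills},
\[
\Psi(r)\le r\big(\sqrt e+0.005\,e+4.52\cdot0.473\,e\big)<7.5\,r.\tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:test}}

Apply Lemma~\ref{lem:level} with $r=0.01$ and $s=e^{-1/2}$, and let $A:=\{u\le b\}\cap C$. By \eqref{eq:numbers}, $\gamma(A)\ge0.85>\Phi(1)$. We have $Z\ge e^bs^2=e^{b-1}$. So Lemma~\ref{lem:tail} shows that $f:=d\nu_K/d\gamma\le e\cdot e^{D_A^2/2}$.

Since $A\subseteq C$, we have $|h|\le G(D_A)$. Also $G(0)\le\Gamma$. Lemma~\ref{lem:tail}, applied to $G^2$ with $t=1$ and $\tau=0$, gives
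\[
\E\big[h^2e^{D_A^2/2}\big]\le G(0)^2+\varphi(1)\Gamma^2\le1.25\,\Gamma^2.
\]
Thus $\E h^2\le1.25\,\Gamma^2$ and $\E[h^2f]\le1.25\,e\,\Gamma^2$. Write $f-1=(\sqrt f-1)(\sqrt f+1)$. The Cauchy--Schwarz inequality gives
\[
|\E[h(f-1)]|\le\sqrt{\E(\sqrt f-1)^2}\,\Big(\sqrt{\E[h^2f]}+\sqrt{\E h^2}\Big)
\le\sqrt{1.25}\,(1+\sqrt e)\,\Gamma\sqrt{\KL(\nu_K\|\gamma)}.
\]
The numerical factor is less than $3$, and Theorem~\ref{thm:main} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:cert}}

\subsubsection{Controlling $\rho$}

Let $Y:=\frac13+\frac23e^{-\Delta/2}$. By the weighted arithmetic--geometric mean inequality, $Y\ge e^{-\Delta/3}$. Also $Y\ge\frac13>e^{-4/3}$. Hence
\[
\E e^{-\min\{\Delta,4\}/3}\le\E Y=1-\rho/3\le e^{-\rho/3}.
\]
By independence and Markov's inequality,
\[
\PP\left(\sum_{i=1}^N\min\{\Delta(X_i),4\}<N\rho-3\log\frac1\alpha\right)\le\alpha.
\]
Outside this event $\rho\le\hat\rho$, because $\hat\Delta_i\ge\Delta(X_i)$. Theorem~\ref{thm:main} and the monotonicity of $\Psi$ give \eqref{eq:certKL}. It follows that $\TV(\nu_K,\gamma)\le\sqrt{\hat\varepsilon/2}$ and $W_1(\nu_K,\gamma)^2\le W_2(\nu_K,\gamma)^2\le2\hat\varepsilon$. This settles the case $K=\R^d$.

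\subsubsection{Controlling the complement of $K$}

The mean of $\hat z$ is $z_n\nu(K)\le z_n$. By Markov's inequality, $z_n\ge\alpha\hat z$ with probability at least $1-\alpha$. On that event, the posterior density outside $K$ is at most $\omega$ times the prior density. Therefore
\[
\nu(K^c)\le\omega,\qquad\int_{K^c}\|x\|^j\,\nu(dx)\le\omega V_j\quad(j=1,2).
\]

\subsubsection{Conclusion}

Write $\nu=\nu(K)\nu_K+\nu(K^c)\nu_{K^c}$, omitting the second term if it has zero weight. Each of $\TV(\cdot,\gamma)$, $W_1(\cdot,\gamma)$ and $W_2(\cdot,\gamma)^2$ is convex under mixtures. For the second component, use $\TV\le1$ and the independent coupling, which gives
\[
W_1(\nu_{K^c},\gamma)\le\int\|x\|\,d\nu_{K^c}+\sqrt d,\qquad
W_2(\nu_{K^c},\gamma)^2\le\int\|x\|^2d\nu_{K^c}+d.
\]
A union bound over the two exceptional events completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:two}}

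By Lemma~\ref{lem:max} applied to $u$, with probability at least $1-\alpha$ we have $\gamma(u\le b)\ge\alpha^{1/N}$. This event does not depend on $C$, $G$, $h$ or $\tau$. Suppose that it occurs and that $b<\infty$.

The set $A:=\{u\le b\}\cap C$ has $\gamma(A)\ge\Phi(t)$, and $|h|\le G(D_A)$. Since $g\le b+D_A^2/2$,
\[
|h|\,\big(e^g-e^{b+\tau^2/2}\big)_+\le e^b\,G(D_A)\,e^{D_A^2/2}\,\ind\{D_A>\tau\}.
\]
Now apply Lemma~\ref{lem:tail}.\qed

\section{Proofs for Sections \ref{sec:discussion} and \ref{sec:further}}\label{app:rest}

\subsection{Proof of Proposition \ref{prop:KGB}}

Write $J=\bar J_n$, $R=\bar\delta\sqrt n$ and $F(y)=-\Lbar(\bar\theta_n+y/\sqrt n)$. The standardized coordinate is $x=J^{1/2}y$. We have $F'(0)=0$ and $F''(0)=J$. For $\|y\|\le R$, Taylor's theorem gives
\[
F''(y)\succeq aI,\qquad\|F'(y)-Jy\|\le\frac{\Mbar\|y\|^2}{2\sqrt n}.
\]
By strong convexity, for $\|y\|\le R$,
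\begin{align}
\sup_{\|y'\|\le R}\{F(y)-F(y')+\langle Jy,y'-y\rangle\}
&\le\sup_{y'}\Big\{\langle Jy-F'(y),y'-y\rangle-\frac a2\|y'-y\|^2\Big\}\notag\\
&\le\frac{\Mbar^2\|y\|^4}{8an}.\label{eq:local}
\end{align}
For $Y\sim\Nor(0,J^{-1})$, we have $\E\|Y\|^4=(\Tr J^{-1})^2+2\Tr J^{-2}\le3(\Tr J^{-1})^2$. So the last expression in \eqref{eq:local} has mean at most $\beta$.

In case (a), $\Delta(x)$ is at most the left side of \eqref{eq:local} for every $x\in K$. Both claims follow, using $\rho\le\E\min\{\Delta,2\}$.

In case (b), let $\|y\|\le R/2$ and let $y^*$ attain the supremum on the left of \eqref{eq:local}. The first-order condition gives $\langle F'(y^*)-Jy,y-y^*\rangle\ge0$. Therefore
\[
a\|y-y^*\|^2\le\langle F'(y)-F'(y^*),y-y^*\rangle\le\langle F'(y)-Jy,y-y^*\rangle.
\]
It follows that $\|y-y^*\|\le\bar\delta\,\Mbar R/(8a)<R/2$. So $y^*$ is an interior point of the ball, and by concavity it is a global maximizer. Thus \eqref{eq:local} bounds $\Delta(x)$ whenever $\|y\|\le R/2$, which proves (b).\qed

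\subsection{Proof of Proposition \ref{prop:lower}}

Partition $\R^d$ into $S$ slabs, each of Gaussian measure $1/S$. Keep the standard Gaussian prior. For a fixed value of the procedure's internal randomness, its run on $L_n\equiv0$ queries at most $N$ slabs. Call these the \emph{visited} slabs.

(a) Let $j:=\lfloor Se^{-\varepsilon}\rfloor$, with $S$ so large that $j\ge N$. Let $U$ be the union of $j$ slabs chosen uniformly at random, independently of the procedure. Put $L_n=0$ on $U$ and $L_n=-\infty$ elsewhere. The resulting posterior has $\KL(\nu\|\gamma)=\log(S/j)\ge\varepsilon$.

For $x\in U$, the unique maximizer of the tilted problem is still $x$. So the answer to a query at $x$ is the same as for $L_n\equiv0$. If all visited slabs lie in $U$, the two runs therefore have the same output. Averaging the validity condition over $U$ gives
\[
\alpha\ge\PP(\tilde\varepsilon<\varepsilon)\prod_{i=0}^{N-1}\frac{j-i}{S-i},
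\]
where $\PP$ refers to the run on $L_n\equiv0$. The product tends to $e^{-N\varepsilon}$ as $S\to\infty$.

(b) Put $L_n=\log S$ on one uniformly chosen slab and $L_n=0$ elsewhere. That slab has posterior probability at least $1/2$. The density $d\nu/d\gamma$ is at least $S/2$ on the slab and at least $1/2$ off it. Hence $\KL(\nu\|\gamma)\ge\frac12\log S-\log2$.

With probability at least $1-N/S$ the slab is not visited, and then the output is unchanged. For any fixed $\varepsilon$ and all large $S$, validity gives $\alpha\ge(1-N/S)\,\PP(\tilde\varepsilon<\varepsilon)$. Let $S\to\infty$ and then $\varepsilon\to\infty$.\qed

\subsection{Proof of Theorem \ref{thm:large}}

The function $u$ is never $-\infty$. It is finite on $\{\Delta\le\Lambda\}$, which has measure greater than $1-2p$. So there is a finite quantile $b$ with $\gamma(u\le b)\ge1-2p$ and $\gamma(u\ge b)\ge2p$.

The set $\{u\ge b,\ \Delta\le\Lambda\}$ has measure at least $p$, and $g\ge b-\Lambda$ on it. Thus $Z\ge pe^{b-\Lambda}$. With $A:=\{u\le b\}$, Lemma~\ref{lem:tail} gives
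\begin{equation}\label{eq:density}
\log\frac{d\nu_K}{d\gamma}\le\Lambda+\log\frac1p+\frac{D_A^2}{2}.
\end{equation}

Since $p\le0.075$, we have $t>1$. The Mills ratio bound gives $\varphi(t)/t\le2p(1+t^{-2})\le4p$. By \eqref{eq:density} and Lemma~\ref{lem:tail}, for every $\tau\ge0$,
\[
\nu_K(D_A>\tau)\le\frac{e^\Lambda}{p}\cdot\frac{\varphi(t)}{t}\,e^{-t\tau}\le4e^{\Lambda-t\tau}.
\]
So under $\nu_K$, the variable $tD_A$ is stochastically dominated by $\Lambda+\log4$ plus a standard exponential variable. Hence
\[
t^2\int D_A^2\,d\nu_K\le(\Lambda+\log4+1)^2+1\le(\Lambda+3)^2.
\]
Integrating \eqref{eq:density} against $\nu_K$ proves the bound. The last claim of the theorem is Lemma~\ref{lem:max} applied to $\Delta$.\qed

\subsection{Proof of Proposition \ref{prop:general}}

With the new definitions, $d\nu_K/dq=e^g/Z$ and \eqref{eq:pair} still holds. The proofs of the listed results use only two further properties of $\gamma$. The first is \eqref{eq:convex}. It holds for the density of $q$ because $V''\succeq I$ implies
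\[
\tfrac13V(z)+\tfrac23V(y)-V\big(\tfrac13z+\tfrac23y\big)\ge\tfrac19\|z-y\|^2.
\]
The second is isoperimetry. By \citet{BL}, if $V''\succeq I$, then $q(A)\ge\Phi(t)$ implies $q(D_A\le r)\ge\Phi(t+r)$ for all $r\ge0$.\qed

\end{document}
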